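# Dynamic Weighted Minimum Cuts in Õ(n) Work and Low Depth per Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that maintains an *exact minimum cut* of an undirected *weighted* graph under arbitrary edge insertions, deletions and weight changes. On $n$ vertices, an update takes $\tilde O(n)$ work and polylogarithmic depth in the worst case. The best previous method that we know of recomputes the cut from all $m$ edges.

A sequential variant charges each update according to its size. Changing by $\Delta$ the weight of an edge of strength $\kappa$ takes $n^{o(1)}+\tilde O(n|\Delta|/\kappa)$ amortized expected time. Hence all edges can be deleted, in any order, in $n^{2+o(1)}$ expected total time, which is almost linear for dense graphs. These bounds are for polynomially bounded integer weights and polynomially many updates. The answers are correct with high probability.

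Under the online matrix-vector conjecture, both update bounds are optimal up to $n^{o(1)}$ factors. A polynomial improvement of the first on sparse graphs, even for updates known in advance, would give a subquadratic algorithm for Orthogonal Vectors.

## 1 Introduction

Karger's algorithm [16] finds a minimum cut by packing spanning trees and searching the cuts that cross one of them at most twice. Geissmann and Gianinazzi [9] parallelized the search. They noticed that, once a tree is fixed, the search is a sequence of weight changes along tree paths that can be written down in advance. Their data structure then produces all the intermediate minima together.

We ask for the intermediate minima when the *graph itself* changes. Exact dynamic minimum cuts have been studied at length in unweighted graphs. For weighted graphs with arbitrary updates, we know of no bound better than recomputation.

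Weights cause two difficulties. First, one update can carry more weight than the whole minimum cut, so it can make a tree packing useless at once. Second, a very light edge can decide which of many nearly tied cuts is smallest. A sparsifier therefore cannot give the exact answer, and even a tiny update can move the optimum.

To handle the first difficulty, we generate $O(\log n)$ trees from random arrival times on the edges. These trees form a good packing at all weight scales simultaneously. An update of any size exchanges only polylogarithmically many tree edges, and a small update usually exchanges none. A table attached to each tree gives the exact weight of any cut that crosses it twice.

To handle the second, we arrange the candidate cuts in Monge matrices. While the trees stay the same, an update affects only polylogarithmically many matrices in a nonuniform way. We maintain their minima in $n^{o(1)}$ amortized time. The uniform changes to all other matrices are path updates in a tree, as in [9].

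### 1.1 Preliminaries

#### 1.1.1 Graphs

The vertex set $V=\{0,\dots,n-1\}$ is fixed, and vertex $0$ is the *root*. Each pair of vertices has an integer weight $w(u,v)\in[0,W]$. The $m$ pairs of positive weight are the edges. A *cut* is a nonempty set $X\subseteq V\setminus\{0\}$. Its weight $w(X)$ is the total weight of the edges with exactly one endpoint in $X$. The smallest weight of a cut is $\lambda$.

An *update* changes one weight $w(u,v)$ by some $\Delta\neq0$. This includes insertions and deletions.

The *strength* of a pair $u,v$ is the largest minimum cut weight of an induced subgraph that contains both vertices [3]. Let $\kappa$ be the strength of the updated pair in the heavier of the two graphs before and after the update. The *relative size* of the update is
$$\rho=|\Delta|/\kappa .$$
The subgraph on $\{u,v\}$ shows that $\rho\le1$. The strength is also at least $\lambda$.

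#### 1.1.2 Model of Computation

We count work and depth, allowing concurrent reads. The notation $\tilde O$ hides factors polylogarithmic in $nW$, and "polylogarithmic depth" means depth $\tilde O(1)$. Bounds written with $n^{o(1)}$ assume $W\le n^{O(1)}$. We put
$$\psi=2^{O(\sqrt{\log n\log\log n})}=n^{o(1)} .$$

#### 1.1.3 Randomization

Update sequences have length polynomial in $n$. *With high probability* means with probability at least $1-n^{-c}$, for a constant $c$ of our choice. Updates may depend on earlier answers, but not on running times or on the internal state.

We describe arrival times as real numbers. They are only compared with each other and with powers of two. With high probability, $O(\log(nW))$ bits of precision decide all these comparisons.

### 1.2 Related Work

#### 1.2.1 Static Minimum Cut

Mukhopadhyay and Nanongkai [22] and Gawrychowski, Mozes and Weimann [8] sped up Karger's search, the former by using the Monge property. Anderson and Blelloch [2] improved the parallel work of [9] to $O(m\log^2 n)$.

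Deterministic linear time is now known. See Sun [25], who also describes the linear-time algorithm of Gholami, Hajiaghayi and Mittal. Sun shows that a few circular orders of the vertices remain useful when all weights change by a small factor. Searching them again takes $O(m)$ time.

#### 1.2.2 Dynamic Minimum Cut

Thorup [27] used dynamic tree packings to maintain cuts of polylogarithmic size in $\tilde O(\sqrt n)$ time. For simple unweighted graphs, polylogarithmic amortized time is known under insertions [11], and $\tilde O(n)$ time under arbitrary updates [10].

Kenneth-Mordoch and Krauthgamer [20] reached $\tilde O(n^{12/13})$ for unweighted graphs. Their work is the closest to ours. They run the search of [22] through a cut-query oracle and keep a tree packing for $O(\lambda)$ updates. A single weighted update can exhaust that allowance.

El-Hayek, Henzinger, Lolck and Zheng [6] obtain $n^{o(1)}$ amortized time in unweighted graphs with $\lambda=n^{o(1)}$. Dynamic algorithms for general weights, such as the incremental one of Chekuri and Quanrud [4], give approximate answers.

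#### 1.2.3 Techniques We Reuse

Inserting random elements greedily into successive bases goes back to Karger's work on matroid sampling [14]. Lemma 8 is an analysis in that spirit. Successive forests as connectivity certificates are due to Nagamochi and Ibaraki [23]. Our tables adapt Frederickson's two-dimensional topology trees [7].

The rings of Section 4 are the cycles of a cactus [5], and we find them with the labels of Pritchard and Thurimella [24]. Catching a cut in a random cactus also appears in work of Sun (see [25, Section 1.3]). Section 5 builds on the static Monge structure of Kaplan, Mozes, Nussbaum and Sharir [13]. Canonical minimum cuts are studied in [19].

### 1.3 Our Contributions

Both algorithms report $\lambda$ after every update and can list a minimum cut $X$ in $O(|X|)$ time. With high probability, all answers are correct.

**Theorem 1.** After $\tilde O(m+n)$ preprocessing, an exact minimum cut of a weighted graph can be maintained with $\tilde O(n)$ work and polylogarithmic depth per update, in the worst case. The space is $\tilde O(m+n)$.

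**Theorem 2.** A sequential algorithm maintains an exact minimum cut through $k$ updates of relative sizes $\rho_1,\dots,\rho_k$ in expected total time
$$\tilde O\Big(m+n+k\psi+n\sum_{t=1}^k\rho_t\Big),$$
where $m$ is the initial number of edges. It does not need to know the relative sizes.

**Corollary 3.** If the weights only decrease, the expected total time is $\tilde O(n^2+k\psi)$.

On dense graphs, deletions thus take $n^{o(1)}$ amortized time over a full deletion sequence. The next theorem gives evidence that mixed updates cannot be this cheap.

**Theorem 4.** The following hold already for polynomially bounded weights.

(a) Fix $0\le a<1$ and $0<\varepsilon<1-a$. Suppose that an algorithm with polynomial preprocessing maintains $\lambda$ in $O(n^{1-a-\varepsilon})$ amortized time whenever all updates have relative size at most $n^{-a}$. Then the online matrix-vector (OMv) conjecture is false.

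(b) Orthogonal Vectors on two sets of $N$ vectors of dimension $d$ reduces, in $O(Nd)$ time, to computing $\lambda$ after each of $O(Nd)$ updates. The graph is initially empty and has $N+2d+1$ vertices. The updates are known in advance.

| | Setting | Time per update |
|---|---|---|
| Recomputation [25] | weighted | $O(m)$ |
| [20] | unweighted | $\tilde O(n^{12/13})$ |
| [6] | unweighted, $\lambda=n^{o(1)}$ | $n^{o(1)}$ amortized |
| *Theorem 1* | weighted | $\tilde O(n)$ worst case |
| *Theorem 2* | weighted, relative size $\rho$ | $n^{o(1)}+\tilde O(n\rho)$ amortized expected |

*Table 1: Bounds for maintaining an exact minimum cut.*

## 2 Background

### 2.1 A Canonical Minimum Cut

We multiply all weights by $n$ and then add $1$ to the weight of every pair that contains the root. A cut $X$ now weighs $n\,w(X)+|X|$, so integer division by $n$ recovers its original weight. The new graph is always connected. Relative sizes do not increase, because strengths grow by a factor of at least $n$.

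The minimum cuts of the new graph are the original minimum cuts with the fewest vertices. They are pairwise disjoint: by submodularity, a nonempty intersection of two of them would be an original minimum cut with fewer vertices.

Until the end of Section 6.2, $w$ and $\lambda$ refer to the new graph. The *key* of a cut is $n\,w(X)+\min X$, where $\min X$ is its smallest vertex. There is a unique cut $X^*$ of smallest key, and our algorithms return it.

The correct answers thus depend only on the graph. Fix the coins of an adaptive adversary, and consider the sequence it produces when all answers are correct. This sequence is independent of our coins, and the real interaction follows it until the first error. We may therefore analyze a fixed update sequence.

### 2.2 Trees and Sampling

Let $T$ be a spanning tree, rooted at $0$. For a tree edge $e$, let $e^\downarrow$ be the set of vertices below it. The cut that crosses only $e$ is $e^\downarrow$. The cut that crosses exactly $e$ and $f$ is the symmetric difference
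$$X(e,f)=e^\downarrow\,\triangle\,f^\downarrow .$$
Each of these sets consists of at most two intervals of a preorder of $T$.

An edge *covers* $e$ if the tree path between its endpoints contains $e$. It crosses $X(e,f)$ exactly when it covers one of $e,f$ and not the other.

**Lemma 5** (Karger [15]). Independently give each edge a Poisson number of copies, with mean $s$ times its weight. If $s\lambda\ge c\ln n$ for a sufficiently large constant $c$, then with high probability every cut $X$ is crossed by between $0.9\,s\,w(X)$ and $1.1\,s\,w(X)$ copies.

### 2.3 Minimum Path

The Minimum Path structure [9, Section 2] stores a number at each node of a fixed rooted tree. In polylogarithmic time, AddPath$(v,x)$ adds $x$ at $v$ and at all its ancestors.

The structure splits the tree into paths and knows the minimum of each path. A heap over these minima gives the node with the smallest number overall. A constant number of AddPath operations changes a single node, or all nodes that are ancestors of exactly one of two given nodes.

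### 2.4 Monge Matrices

A matrix $M$ is *Monge* if
$$M(p,q)+M(p',q')\le M(p,q')+M(p',q)\qquad\text{for all }p<p',\ q<q'.$$
The leftmost minima of its rows move weakly to the right. We can therefore scan the middle row and recurse on two submatrices. With $N$ rows and columns in total, this finds a smallest entry with $\tilde O(N)$ evaluations and polylogarithmic depth.

**Lemma 6** (Kaplan et al. [13]). A Monge matrix with $N$ rows and columns in total can be preprocessed with $N\log^{O(1)}N$ operations and entry evaluations. Afterwards, a smallest entry of any contiguous submatrix can be found with $\log^{O(1)}N$ operations and entry evaluations.

**Observation 7.** Partition the rows and the columns of a Monge matrix into intervals. The matrix of the minima of the resulting cells is Monge.

To see this, apply the Monge inequality to minimizers of the two cells on its right-hand side.

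## 3 Spanning Trees that Rarely Change

### 3.1 Packing by Arrival Times

Let $K=\lceil c\ln n\rceil$ for a sufficiently large constant $c$. Each edge emits *copies* at the arrival times of an independent Poisson process, whose rate is the weight of the edge. We start with empty forests $F_1,\dots,F_K$. An arriving copy joins the first forest in which it closes no cycle. If there is no such forest, it is discarded.

A copy reaches $F_{j+1}$ only if $F_j$ already connects its endpoints. So at all times the components of $F_{j+1}$ refine those of $F_j$.

Eventually, $F_j$ is the minimum spanning tree, by arrival time, of the copies outside $F_1,\dots,F_{j-1}$. Only the first $K$ copies of an edge can be used. Removing copies that belong to no tree changes no tree.

**Lemma 8.** Suppose that $U\subseteq V$ induces a subgraph with minimum cut weight $\kappa>0$. With high probability, every forest connects $U$ by time $2.2K/\kappa$.

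*Proof.* Let $d_j+1$ be the number of components of $F_j$ that meet $U$. Put $D_j=d_1+\dots+d_j$ and $D_0=0$. None of these numbers ever increases.

If $d_j\ge1$, the edges inside $U$ that join different components of $F_j$ have total weight at least $\kappa(d_j+1)/2$. A copy of such an edge enters one of $F_1,\dots,F_j$ and decreases $D_j$. Therefore
$$\frac{d}{dt}\,\mathbb E D_j\le-\frac\kappa2\,\mathbb E\,[D_j-D_{j-1}] .$$

Let $\theta=0.9$ and $\Phi=\sum_{j=1}^K\theta^jD_j$. Since $\sum_{j=1}^K\theta^jD_{j-1}\le\theta\Phi$, we obtain
$$\frac{d}{dt}\,\mathbb E\Phi\le-\frac\kappa2(1-\theta)\,\mathbb E\Phi .$$
Initially $\Phi\le nK^2$, so at time $2.2K/\kappa$ we have $\mathbb E\Phi\le nK^2e^{-0.11K}$.

If some forest does not connect $U$ at that time, then $\Phi\ge\theta^K$. By Markov's inequality, this has probability at most $nK^2e^{-0.004K}$. ∎

The trees also contain a sparse sample of the graph. Let $\tau$ be the latest arrival time of a copy in any tree. Let $s$ be the largest power of two that is at most $\tau/4$; its exponent may be negative. The *skeleton* $C$ consists of the tree copies that arrive by time $s$. It has fewer than $Kn$ copies.

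**Lemma 9.** With high probability:

(a) Some tree $F_j$ crosses $X^*$ at most twice.

(b) There is a $\mu\in[0.1K,\,0.55K]$ such that every cut is crossed by at least $0.9\mu$ copies of $C$, and $X^*$ is crossed by at most $1.1\mu$.

*Proof.* Lemma 8 with $U=V$ gives $\tau\le2.2K/\lambda$. The number of copies that cross $X^*$ by time $2.2K/\lambda$ is Poisson with mean $2.2K$. With high probability it is below $3K$. The trees share no copy, so (a) follows.

Each tree crosses $X^*$, so $K$ copies cross $X^*$ by time $\tau$. With high probability this forces $\tau\ge0.9K/\lambda$. Hence $\mu=s\lambda$ lies in the stated range. Only three powers of two are possible for $s$, and we apply Lemma 5 to each. Among *all* copies that arrive by time $s$, at least $0.9\mu$ cross each cut and at most $1.1\mu$ cross $X^*$.

It remains to transfer the lower bound to $C$. Suppose that a copy crossing some cut arrives by time $s$ and is discarded. Then every forest already connects its endpoints. So $C$ has at least $K\ge0.9\mu$ copies across that cut. ∎

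### 3.2 Changing a Weight

We store the first $K$ copies of every edge and update them as follows.

- To increase a weight by $\Delta$, merge in an independent Poisson process of rate $\Delta$ and keep the first $K$ copies.
- To decrease a weight from $a$ to $a'$, keep each stored copy with probability $a'/a$. If $a'>0$, refill the list with arrivals of rate $a'$, starting from the last previously stored time.

These rules simulate superposition and thinning of Poisson processes. After every update, the trees thus have exactly the distribution of Section 3.1. In both cases, the process of the heavier graph is that of the lighter graph plus independent *extra* copies of rate $|\Delta|$.

**Lemma 10.** An update of relative size $\rho$ changes the trees with probability at most $2.2K\rho+n^{-c}$.

*Proof.* The trees change only if an extra copy belongs to a tree of the heavier graph. Apply Lemma 8 in that graph, to a set $U$ that attains the strength $\kappa$ of the updated pair. With high probability, all copies of this pair that arrive after time $2.2K/\kappa$ are discarded. The expected number of extra copies before that time is $2.2K|\Delta|/\kappa$. ∎

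### 3.3 Maintaining the Trees and Their Cuts

Let $E_j$ be the set of stored copies outside $F_1,\dots,F_{j-1}$. We keep an Euler tour of each $F_j$, with one item per vertex and two per tree edge. The two sides of a tree edge are the two arcs between its items. The items are the leaves of a balanced binary tree. Exchanging a tree edge takes $O(1)$ splits and joins [26], which create and discard $O(\log n)$ nodes.

#### 3.3.1 The Table

For every ordered pair $(x,y)$ of nodes of this binary tree, consider the vertex pairs $(u,v)$ with $u$ below $x$ and $v$ below $y$. The *table* of $F_j$ records their total weight and their earliest copy in $E_{j+1}$. Two entries are combined by adding the weights and taking the earlier copy.

Each node keeps its nonempty entries in a search tree. An edge contributes to $O(\log^2n)$ entries, so the table has size $\tilde O(m+n)$. It supports three operations.

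1. *Query two intervals of the tour.* Decompose each interval into $O(\log n)$ nodes and combine the $O(\log^2n)$ entries.
2. *Change one vertex pair.* Recompute bottom-up the $O(\log^2n)$ entries indexed by ancestors of its two leaves.
3. *Create a node $z$ with children $x,y$.* For all other nodes $a$ in parallel, combine entries $(x,a)$ and $(y,a)$ into $(z,a)$, and store the same value at $(a,z)$. Then combine $(z,x)$ and $(z,y)$ into $(z,z)$. Discarding a node removes its entries in the same way.

The first two operations take $\tilde O(1)$ work. The third takes $\tilde O(n)$ work and polylogarithmic depth, however many edges the graph has.

The items of one or two tree edges split the tour into $O(1)$ intervals. So $O(1)$ queries give $w(e^\downarrow)$, $w(X(e,f))$, or the earliest replacement for $e$.

#### 3.3.2 Inserting and Deleting a Copy

To insert a copy $x$ into $E_j$, find the latest copy $y$ on the path of $F_j$ between its endpoints. If $x$ is earlier than $y$, exchange them. In either case, insert the later of the two into $E_{j+1}$. We find $y$ with jump pointers, which we rebuild after each exchange.

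To delete a copy $x$ from $E_j$, check whether it lies in $F_j$. If not, delete it from $E_{j+1}$. Otherwise, exchange it for its earliest replacement $y$, and delete $y$ from $E_{j+1}$.

A graph update first inserts all newly stored copies and then deletes those no longer stored. Replacements always exist, because every pair that contains the root has at least $K$ copies throughout.

**Lemma 11.** The trees and tables take $\tilde O(m+n)$ space and initialization work. They give $w(e^\downarrow)$ and $w(X(e,f))$ in $\tilde O(1)$ work. An update takes $\tilde O(n)$ work and polylogarithmic depth. It takes only $\tilde O(1)$ work if the trees before and after it are equal.

*Proof.* For initialization, compute the $K$ minimum spanning trees and enter each edge in the tables. An update inserts and deletes $O(K)$ copies, and each causes at most one exchange per tree. This gives the worst-case bounds.

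Let $S$ and $S'$ be the stored copies before and after the update. The set $S\cup S'$ is part of the process of the heavier graph and includes its first $K$ copies of every edge. It therefore yields the trees of that graph.

Suppose that $S$ and $S'$ yield the same trees. Every intermediate set then contains these trees and is contained in $S\cup S'$, so it yields them too. No exchange takes place. ∎

## 4 Cutting Two Edges of a Tree

We now select candidate cuts using only the trees and the skeleton. The selection can then be kept for as long as the trees do not change.

### 4.1 Rings

Fix a tree $T=F_j$. Let $H$ contain each copy of the skeleton independently with probability $1/K$. Two edges of $T$ are *twins* if the same nonempty set of edges of $H$ covers them. A *ring* is a maximal set of at least two twins.

A ring lies on the tree path of an edge of $H$. It thus consists of one descending chain of tree edges, or of two such chains in disjoint subtrees. List its edges as $e_1,\dots,e_r$ by going down the first chain and then up the second. Define the *segments*
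$$Y_i=X(e_i,e_{i+1}),\qquad 1\le i<r .$$
They are disjoint, and
$$X(e_i,e_j)=Y_i\cup\dots\cup Y_{j-1}\qquad(i<j).$$

### 4.2 Blocks

We group the cuts of a ring recursively, starting from all its segments. Consider a range $Y_a,\dots,Y_b$. Choose $c\in[a,b]$ such that the segments before $Y_c$, and those after it, each contain at most half of the vertices of the range. The *block* of this range consists of the cuts
$$X_{p,q}=Y_{c-p}\cup\dots\cup Y_{c+q},\qquad 0\le p\le c-a,\quad 0\le q\le b-c .$$
We then recurse on the nonempty ranges before and after $Y_c$.

The set $Y_c$ is the *core* of the block, and $Y_a\cup\dots\cup Y_b$ is its *span*. The span without the core is its *fringe*.

For $p<p'$ and $q<q'$, the sets $X_{p,q'}$ and $X_{p',q}$ have intersection $X_{p,q}$ and union $X_{p',q'}$. By submodularity, the matrix $w(X_{p,q})$ is Monge for all nonnegative edge weights.

We carry out this construction with $O(\log n)$ independent samples $H$ for each tree. The *candidates* are the cuts of all these blocks, together with all cuts $e^\downarrow$ of all trees.

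**Lemma 12.** With high probability, $X^*$ is a candidate. The blocks have $\tilde O(n)$ rows and columns in total. They can be constructed, correctly with high probability, in $\tilde O(n)$ work and polylogarithmic depth.

*Proof.* Condition on arrival times for which Lemma 9 holds. If some tree crosses $X^*$ once, we are done. Otherwise $X^*=X(e,f)$ in some tree.

At least $0.9\mu$ skeleton copies cover $e$, and at least $0.9\mu$ cover $f$. At most $1.1\mu$ cover exactly one of them. So at least $0.35\mu\ge0.035K$ copies cover both.

A sample contains none of the copies that cover exactly one of $e,f$ with probability at least $1-1.1\mu/K>1/3$. Independently, it contains a copy that covers both with probability at least $1-e^{-0.035}>1/30$. If both events occur, $e$ and $f$ are twins. With high probability, this happens in one of the samples.

To find the rings, give each edge of $H$ a random string of $O(\log n)$ bits. Label each tree edge by the XOR of the strings of the edges that cover it. These labels are subtree sums, so prefix sums over a preorder compute them. With high probability, two tree edges are twins exactly when their labels are equal and nonzero.

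Sorting by label and preorder gives the chains. The sizes of the segments follow from subtree sizes. The recursion halves the number of vertices in a range, so it has depth $O(\log n)$. Each segment thus contributes to $O(\log n)$ blocks, and a sample has fewer than $n$ segments. ∎

We count an erroneous label as a failure of the algorithm, and abort any step that then exceeds its time bound.

### 4.3 How Blocks Overlap

**Lemma 13.** For a fixed tree and sample, any two cores are nested or disjoint. Every vertex lies in at most $\log_2n$ fringes.

*Proof.* The *parts* of a ring are its segments and the set of remaining vertices, which contains the root. In the multigraph $T+H$, only the edges of the ring join different parts. Exactly two of them leave each part.

Let $A$ and $B$ be different rings. Some edge of $H$ covers one and not the other, say $A$ and not $B$. Its fundamental cycle contains $A$ and avoids $B$. This cycle stays in one part $P_B$ of $B$, so all endpoints of $A$ lie in $P_B$.

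We claim that $V\setminus P_B$ induces a connected subgraph of $T+H$. Each of its vertices is connected, inside this set, to one of the two edges that leave $P_B$. A fundamental cycle through $B$ crosses the boundary of $P_B$ exactly at these two edges. It therefore connects their endpoints outside $P_B$, which proves the claim.

This connected subgraph has no edge of $A$, so it lies in one part $P_A$ of $A$. Hence
$$P_A\cup P_B=V .$$
If both parts contain the root, the segments of $A$ are disjoint from those of $B$. Otherwise, all segments of one ring lie in a single segment of the other. Cores are segments, so the first statement follows.

Together with the recursion inside a ring, this also shows how two intersecting spans are related. The smaller lies in the core of the larger, or entirely before that core, or entirely after it. If a vertex belongs to both fringes, the first case is impossible. The smaller span then has at most half as many vertices. A span with a nonempty fringe has at least two vertices, so the second statement follows. ∎

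## 5 Dynamic Monge Minima

Consider a Monge matrix with $N\le n$ rows and columns in total, whose current entries can be evaluated in $\tilde O(1)$ time. A *matrix update* adds given constants to $O(1)$ given rectangles and leaves the matrix Monge.

**Lemma 14.** After $\tilde O(N)$ preprocessing, a smallest entry can be maintained through at most $n$ matrix updates in $\tilde O(\psi)$ amortized time each.

The rest of this section proves the lemma. We keep several snapshots of the matrix. Each answers rectangle queries by making a few queries to the previous one.

### 5.1 Levels

Let $b=2^{\lceil\sqrt{\log n\log\log n}\,\rceil}$ and $L=\lceil\log_b(n+1)\rceil$. After $t$ updates, define
$$t_\ell=b^{L-\ell}\lfloor t/b^{L-\ell}\rfloor,\qquad 0\le\ell\le L .$$
Thus $t_0=0$ and $t_L=t$. Let $M_\ell$ be the matrix after $t_\ell$ updates. *Level $\ell$* returns the position and value of a smallest entry of $M_\ell$ in any rectangle.

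Level $0$ is the structure of Lemma 6. To evaluate an entry of $M_0$, it takes the current entry and subtracts all additions made at that position. A dynamic two-dimensional range tree gives their sum.

Now let $\ell\ge1$ and $k=t_\ell-t_{\ell-1}$. If $k=0$, level $\ell$ simply forwards its queries. Otherwise, the sides of the rectangles of these $k$ updates divide the rows and the columns into $O(k)$ *strips*. A row strip and a column strip meet in a *cell*.

The difference $M_\ell-M_{\ell-1}$ is constant on each cell, and a range tree on the $k$ updates gives the constant. So one query to level $\ell-1$ finds the minimum of $M_\ell$ in any rectangle inside a cell. We call this a *cell query*.

### 5.2 Building a Level

First, we apply Lemma 6 to the matrix of cell minima, which is Monge by Observation 7. We evaluate its entries on demand by cell queries.

Second, we build a balanced binary tree over the column strips. For each node $z$, we partition the rows into intervals called *pieces* and assign a strip below $z$ to each piece. In every row of a piece, the assigned strip must contain a smallest entry among the columns below $z$.

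A leaf has a single piece. Suppose that $z$ has a left child $x$ and a right child $y$. By Observation 7, the row minimum over $x$ minus the row minimum over $y$ is nondecreasing in the row. We evaluate this difference with two cell queries, using the pieces of the children. A binary search finds the row at which it becomes positive. The node $z$ takes the pieces of $x$ before that row and the pieces of $y$ from that row on.

A node has at most as many pieces as there are strips below it. So there are $O(k\log n)$ pieces in total. For each piece that lies within one row strip, a cell query gives the minimum over the piece and its assigned strip. Each node stores these minima in a range-minimum tree.

Third, we build the same structure with rows and columns interchanged.

### 5.3 Answering a Query

Split the rows of the query into a union of whole strips and at most two intervals that each lie within one strip. Split the columns likewise. This gives at most nine rectangles, of three kinds.

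- A rectangle inside one cell needs one cell query.
- A union of whole cells needs one query to the structure of Lemma 6.
- Up to symmetry, any other rectangle has a row interval $I$ within one strip and a range of whole column strips.

In the last case, decompose the column range into $O(\log n)$ nodes. At each node, the pieces contained in $I$ lie within one row strip, so the range-minimum tree handles them. At most two other pieces meet $I$. For each, we make a cell query on its intersection with $I$ and its assigned strip.

### 5.4 Running Time

For an absolute constant $\gamma$, a query to a level takes $O(\log^\gamma n)$ steps and queries to the preceding level. Building a level takes $O(k\log^\gamma n)$ such steps and queries. A query to any level therefore takes time
$$\tilde O\big((\log n)^{O(L)}\big)=\tilde O(\psi).$$

We rebuild level $\ell$ whenever $t_\ell$ changes, in order of increasing $\ell$. Between two rebuilds of a level, all lower levels stay unchanged. Level $\ell$ is rebuilt once in $b^{L-\ell}$ updates and has $k<b^{L-\ell+1}$. The amortized cost over all levels is thus $Lb$ times $\tilde O(\psi)$, which is again $\tilde O(\psi)$.

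Initially only level $0$ has to be built. This proves Lemma 14. ∎

## 6 Dynamic Minimum Cuts

For each block, we select one cut of smallest weight and call it the *winner*. If a block contains $X^*$, its winner is $X^*$. Indeed, all cuts of a block contain the core, whereas distinct minimum cuts are disjoint.

By Lemma 12, it suffices to return the smallest key among the winners and the cuts $e^\downarrow$. The smallest vertex of such a cut comes from two range-minimum queries on the preorder of its tree.

### 6.1 Worst-case Updates

*Proof of Theorem 1.* After each update, do the following.

1. Update the trees and their tables (Lemma 11).
2. Construct new blocks from the skeleton (Lemma 12).
3. Find the winners of all blocks in parallel, as in Section 2.4, and evaluate all cuts $e^\downarrow$. The tables supply the exact weights.
4. Return the cut of smallest key.

Each step takes $\tilde O(n)$ work and polylogarithmic depth. The result is $X^*$ with high probability, and a union bound covers all updates. The cut is listed from its preorder intervals. ∎

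### 6.2 Small Updates

*Proof of Theorem 2.* We now keep the blocks until the trees change or $n$ updates have passed. At that point we *rebuild* them with fresh samples.

The rebuilding times depend only on the arrival times and on the update count. Conditional on the arrival times, the samples in use at any moment are thus independent samples of the current skeleton. Hence Lemma 12 applies after every update.

For a block with core $Y$, we use Lemma 14 to maintain the minimum of the Monge matrix
$$M(p,q)=w(X_{p,q})-w(Y).$$
The tables give its current entries.

For each tree and sample, a rebuild also prepares two structures.

- Each vertex gets a list of the blocks whose fringe contains it, together with the index of its segment. By Lemma 13, listing all fringes takes $\tilde O(n)$ time.
- The cores, ordered by inclusion, form a tree with $V$ at the top and the vertices as leaves. A Minimum Path structure on this tree stores at each core the key of the winner of its block. The other nodes store $+\infty$.

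To construct the inclusion tree, process the cores by increasing size. Keep one representative vertex of each current maximal set, starting from the singletons, in a search tree ordered by preorder. The representatives inside the two intervals of a core identify its children. Remove all but one of them. Altogether, a rebuild takes $\tilde O(n)$ time.

Now consider an update of $w(u,v)$ by $\Delta$ that does not cause a rebuild. We update the tables first. Then we distinguish two kinds of blocks.

*Neither endpoint lies in the fringe.* The edge crosses all cuts of the block or none, according to whether it crosses the core. So $M$ and the winner stay the same. The key changes by $n\Delta$ exactly when the core contains one of $u,v$ and not the other. A constant number of AddPath operations makes these changes for all cores at once.

*An endpoint lies in the fringe.* There are at most $2\log_2n$ such blocks per sample. The membership of a vertex in $X_{p,q}$ is constant, or a threshold in $p$, or a threshold in $q$. The change to $M$ therefore consists of $O(1)$ rectangle additions. We pass them to Lemma 14 as one matrix update and overwrite the key at the core with that of the new winner.

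The keys of the cuts $e^\downarrow$ are kept in a Minimum Path structure on $F_j$ itself. They change by $n\Delta$ along the tree path from $u$ to $v$.

There are $O(\log^2n)$ samples in all, so an update without a rebuild takes $\tilde O(\psi)$ amortized time. By Lemma 10, the expected number of rebuilds is
$$O\Big(1+k/n+\log n\sum_t\rho_t\Big).$$
Together with Lemma 11, this gives the stated time. ∎

### 6.3 Decreasing Weights

*Proof of Corollary 3.* We return to the original weights and bound $\sum_t\rho_t$.

A graph of total weight at least $h(n-1)$ has an induced subgraph with at least two vertices and minimum cut weight at least $h$ [3]. Otherwise, $n-1$ successive splits along cuts of weight below $h$ would remove all its edges.

Fix a power of two $h$. Consider the updates whose pair has strength in $[h,2h)$ just before the update. Form a graph $G_h$ from the amounts of weight that they remove.

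Suppose that $G_h$ has total weight at least $2h(n-1)$. Then some $G_h[U]$ has minimum cut weight at least $2h$. Just before the first of these updates inside $U$, the current graph still contains all the weight of $G_h[U]$. The strength of the updated pair is then at least $2h$, a contradiction.

These updates thus contribute at most $2(n-1)$ to $\sum_t\rho_t$. Strengths lie between $1$ and $nW$, so
$$\sum_t\rho_t=O(n\log(nW)).$$
Theorem 2 now gives the result. ∎

## 7 Lower Bounds

This section proves Theorem 4. Both reductions use heavy edges to force the shape of the minimum cut and light edges to encode the data. The general method of turning queries into updates follows [1, 12].

### 7.1 Dense Graphs

The OMv conjecture has the following consequence [12]. After polynomial preprocessing of a Boolean $N\times N$ matrix $A$, no bounded-error algorithm can decide whether $u^{\mathsf T}Av>0$ for $N$ online pairs of Boolean vectors in total time $O(N^{3-\varepsilon})$.

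Take vertices $s,t,x_1,\dots,x_N,y_1,\dots,y_N$, so that $n=2N+2$. Add a unit edge $x_iy_j$ whenever $A_{ij}=1$. Put $q=\lceil n^a\rceil$ and $B=q(N^2+1)$, and give the edge $st$ weight $B$. Every other vertex is *attached* to one of $s,t$ by an edge of weight $2B$.

For a query $(u,v)$, attach the vertices of
$$Z=\{x_i:u_i=1\}\cup\{y_j:v_j=1\}$$
to $s$, and the others to $t$. To move a vertex, first raise its new attachment to $2B$ and then lower its old one to zero. Do both in steps of $B/q$.

Throughout, every cut weighs at least $B$. It either separates $s$ from $t$, or separates some vertex from both. All updates thus have relative size at most $1/q\le n^{-a}$.

After the moves, only the cut with side $Z\cup\{s\}$ avoids all attachments. Its weight is
$$B+\sum_{z\in Z}\deg(z)-2u^{\mathsf T}Av\le B+N^2<2B,$$
where $\deg$ counts unit edges. So this is the minimum cut, and its weight determines $u^{\mathsf T}Av$.

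All queries together use $O(N^{2+a})$ updates. At $O(n^{1-a-\varepsilon})$ time each, they take $O(N^{3-\varepsilon})$ time. This proves (a). ∎

### 7.2 Sparse Graphs

Let $a_1,\dots,a_N\in\{0,1\}^d$ be the first set of vectors, and put $a_0=a_{N+1}=0$. Take vertices $p_1,\dots,p_{N+1}$, and two vertices $y_j,\bar y_j$ for each coordinate $j$.

Add a unit edge $p_iy_j$ if $a_i(j)-a_{i-1}(j)=1$. Add a unit edge $p_i\bar y_j$ if this difference is $-1$. The vertices $y_j$ and $\bar y_j$ receive the same number $n_j$ of unit edges. Let
$$B=2\sum_jn_j+d+1,$$
and give the path edge $p_ip_{i+1}$ weight $B+\|a_i\|_1$.

For a vector $b$ of the second set, we add attachments of weight $2B$. If $b(j)=1$, attach $y_j$ to $p_{N+1}$ and $\bar y_j$ to $p_1$. If $b(j)=0$, do the opposite. Passing from one vector $b$ to the next takes $O(d)$ updates.

The path and the attachments form a spanning tree. A cut that crosses this tree in a single path edge weighs less than $2B$. Every other cut weighs at least $2B$.

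Consider the cut at $p_ip_{i+1}$. By telescoping, coordinate $j$ contributes $n_j+a_i(j)$ unit edges if $b(j)=1$, and $n_j-a_i(j)$ if $b(j)=0$. Adding the weight of the path edge gives
$$\lambda=B+\sum_jn_j+2\min_i\langle a_i,b\rangle .$$
So $\lambda$ shows whether $b$ is orthogonal to some $a_i$. Building the graph and processing all vectors takes $O(Nd)$ updates, none of which depends on an answer. This proves (b). ∎

For $d=N^{o(1)}$, the graph has $n^{1+o(1)}$ edges. Amortized update time $O(n^{1-\varepsilon})$ on such graphs would solve Orthogonal Vectors in $N^{2-\varepsilon+o(1)}$ time.

## 8 Conclusion

An exact minimum cut of a weighted graph can be maintained with $\tilde O(n)$ work and polylogarithmic depth per update. Sequentially, an update of relative size $\rho$ costs $n^{o(1)}+\tilde O(n\rho)$ amortized expected time. Under the OMv conjecture, neither bound can be improved by a polynomial factor.

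For deletions, our total time is almost linear only on dense graphs. Our lower bounds use both increases and decreases, so they leave room for $m^{1+o(1)}$ total time at every density. We also do not know whether $\psi$ can be made polylogarithmic, or whether the bound of Theorem 1 can be achieved deterministically.

## References

[1] A. Abboud, V. Vassilevska Williams. Popular conjectures imply strong lower bounds for dynamic problems. FOCS 2014.

[2] D. Anderson, G. Blelloch. Parallel minimum cuts in $O(m\log^2n)$ work and low depth. SPAA 2021.

[3] A. Benczúr, D. Karger. Randomized approximation schemes for cuts and flows in capacitated graphs. SIAM J. Comput., 2015.

[4] C. Chekuri, K. Quanrud. Approximating the Held–Karp bound for metric TSP in nearly-linear time. FOCS 2017.

[5] E. Dinitz, A. Karzanov, M. Lomonosov. On the structure of a family of minimal weighted cuts in a graph. Studies in Discrete Optimization, 1976.

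[6] A. El-Hayek, M. Henzinger, D. R. Lolck, D. W. Zheng. Fully dynamic exact minimum cut in graphs with low edge connectivity. arXiv:2612.37916.

[7] G. Frederickson. Data structures for on-line updating of minimum spanning trees, with applications. SIAM J. Comput., 1985.

[8] P. Gawrychowski, S. Mozes, O. Weimann. Minimum cut in $O(m\log^2n)$ time. ICALP 2020.

[9] B. Geissmann, L. Gianinazzi. Parallel minimum cuts in near-linear work and low depth. SPAA 2018. arXiv:1807.09524.

[10] G. Goranci, M. Henzinger, D. Nanongkai, T. Saranurak, M. Thorup, C. Wulff-Nilsen. Fully dynamic exact edge connectivity in sublinear time. SODA 2023.

[11] G. Goranci, M. Henzinger, M. Thorup. Incremental exact min-cut in polylogarithmic amortized update time. ACM Trans. Algorithms, 2018.

[12] M. Henzinger, S. Krinninger, D. Nanongkai, T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. STOC 2015.

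[13] H. Kaplan, S. Mozes, Y. Nussbaum, M. Sharir. Submatrix maximum queries in Monge matrices and partial Monge matrices, and their applications. ACM Trans. Algorithms, 2017.

[14] D. Karger. Random sampling and greedy sparsification for matroid optimization problems. Math. Program., 1998.

[15] D. Karger. Random sampling in cut, flow, and network design problems. Math. Oper. Res., 1999.

[16] D. Karger. Minimum cuts in near-linear time. J. ACM, 2000.

[19] Y. Kenneth-Mordoch. Faster pseudo-deterministic minimum cut. arXiv:2602.14550.

[20] Y. Kenneth-Mordoch, R. Krauthgamer. Fully dynamic edge connectivity in $\tilde O(n^{12/13})$ time. arXiv:2607.10689.

[22] S. Mukhopadhyay, D. Nanongkai. Weighted min-cut: sequential, cut-query, and streaming algorithms. STOC 2020.

[23] H. Nagamochi, T. Ibaraki. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. Algorithmica, 1992.

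[24] D. Pritchard, R. Thurimella. Fast computation of small cuts via cycle space sampling. ACM Trans. Algorithms, 2011.

[25] M.-X. Sun. Near-minimum cuts and minimum cuts in weighted graphs: structure and deterministic linear-time algorithms. arXiv:2612.41440.

[26] R. Tarjan. Dynamic trees as search trees via Euler tours, applied to the network simplex algorithm. Math. Program., 1997.

[27] M. Thorup. Fully-dynamic min-cut. Combinatorica, 2007.
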